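# Consistency and Error Analysis of Empirical Feature-Based Regularization Schemes Outside the Reproducing Kernel Hilbert Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least squares regression with a concave regularizer $\Omega$ on the coefficients of empirical features, when the regression function need not lie in the reproducing kernel Hilbert space. The known error bounds for this scheme are governed by $\Omega$ near the origin. We show that outside the space its growth at infinity is decisive. With sample size $m$ and regularization parameter $\gamma_m$, the scheme is universally consistent if and only if $\gamma_m\to0$ and $\liminf\gamma_m\Omega(\sqrt m)>0$. For every concave regularizer we also give upper and lower error bounds under standard regularity and capacity conditions. They identify the exact range of regularity in which every concave regularizer, however it is tuned, is polynomially slower than spectral algorithms. An elastic net removes this loss and remains sparse. Finally, for the Gaussian kernel and the uniform distribution on an interval, we find the critical Hölder exponent below which the SCAD penalty can diverge faster than any power of $m$, while the $\ell^q$-regularizers with the same parameter converge.

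**Keywords:** universal consistency, concave regularizer, empirical features, SCAD penalty, elastic net, Runge phenomenon.

## 1. Introduction

Kernel principal component analysis turns a sample into an orthonormal system adapted to the data, and a sparse predictor can be built from a few members of this system. Let $K$ be a Mercer kernel on a compact metric space $X$, with reproducing kernel Hilbert space (RKHS) $(\mathcal H_K,\|\cdot\|_K)$. Write $K_x=K(\cdot,x)$ and $\kappa^2=\max_x K(x,x)$. Let $\mathbf z=\{(x_j,y_j)\}_{j=1}^m$ be an independent sample from a probability measure $\rho$ on $X\times[-1,1]$, with marginal $\rho_X$ and regression function $f_\rho$. The integral operator and its empirical version act on $\mathcal H_K$ by
$$L_Kf=\int_Xf(x)K_x\,d\rho_X(x),\qquad L_K^{\mathbf x}f=\frac1m\sum_{j=1}^mf(x_j)K_{x_j}.$$
The *empirical features* $\phi_i^{\mathbf x}$ are orthonormal eigenfunctions of $L_K^{\mathbf x}$, with eigenvalues $\lambda_1^{\mathbf x}\ge\lambda_2^{\mathbf x}\ge\cdots$.

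A *concave regularizer* is a nonzero continuous concave function $\Omega:[0,\infty)\to[0,\infty)$ with $\Omega(0)=0$. We study the output $f^{\mathbf z}=\sum_ic_i^{\mathbf z}\phi_i^{\mathbf x}$ of the scheme
$$c^{\mathbf z}\in\arg\min_c\Big\{\frac1m\sum_{j=1}^m\Big(\sum_ic_i\phi_i^{\mathbf x}(x_j)-y_j\Big)^2+\gamma\sum_i\Omega(|c_i|)\Big\},\qquad\gamma>0.\tag1$$
All our statements hold for any measurable choice of eigenbasis and minimizer.

The scheme descends from the kernel projection machine (Blanchard et al., 2004). It was analyzed by Guo and Zhou (2012) for $\Omega(c)=c$ and by Guo, Fan and Zhou (2016) for general $\Omega$. Both papers assume $f_\rho=L_K^rg_\rho$ with $r>0$ and $g_\rho\in\mathcal H_K$. The rates of the second paper depend on $\Omega$ only through its exponent at the origin. Its simulations show almost no difference between the $\ell^1$-regularizer and the SCAD penalty (Fan and Li, 2001), which equals $c$ on $[0,1]$ and is constant for large $c$.

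We ask: *for which regularizers does (1) learn an arbitrary regression function, and does the behavior of $\Omega$ at infinity matter?* The difficulty is that (1) has no spectral cut-off. It can select a feature with a very small eigenvalue, and such a feature may be much larger off the sample than on it.

Let $\langle\cdot,\cdot\rangle_\rho$ and $\langle\cdot,\cdot\rangle_{\mathbf x}$ be the $L^2$ inner products for $\rho_X$ and for the empirical measure. Features with $\lambda_i^{\mathbf x}=0$ have zero coefficients and are omitted from all sums. The functions $e_i=\phi_i^{\mathbf x}/\sqrt{\lambda_i^{\mathbf x}}$ are orthonormal for $\langle\cdot,\cdot\rangle_{\mathbf x}$. Hence (1) separates, and $c_i^{\mathbf z}$ minimizes
$$\big(\sqrt{\lambda_i^{\mathbf x}}\,c-Y_i\big)^2+\gamma\Omega(|c|),\qquad Y_i=\frac1m\sum_jy_je_i(x_j).\tag2$$
For $h\in\mathcal H_K$, and for a point $o\in X$ with sample frequency $\hat p$, we have
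$$\langle h,e_i\rangle_{\mathbf x}=\sqrt{\lambda_i^{\mathbf x}}\,\langle h,\phi_i^{\mathbf x}\rangle_K,\qquad \sum_i\lambda_i^{\mathbf x}\langle \mathbf 1_o,e_i\rangle_{\mathbf x}^2\le\hat p^2K(o,o).\tag3$$

## 2. Main Results on Consistency and Error Analysis

Let $\pi$ truncate function values to $[-1,1]$. This can only reduce the error, so lower bounds for $\pi f^{\mathbf z}$ also apply to $f^{\mathbf z}$.

### 2.1 Universal consistency

**Definition 1** *The pair $(\Omega,\{\gamma_m\})$ is universally consistent if (1) with $\gamma=\gamma_m$ gives $\|\pi f^{\mathbf z}-f_\rho\|_\rho\to0$ in probability for every $(X,K,\rho)$ such that $\mathcal H_K$ is dense in $L^2_{\rho_X}$.*

**Theorem 2** *Let $\Omega$ be a concave regularizer and $\{\gamma_m\}$ a deterministic positive sequence. The pair is universally consistent if and only if*
$$\gamma_m\to0\qquad\text{and}\qquad\liminf_{m\to\infty}\gamma_m\Omega(\sqrt m)>0.\tag4$$
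*If the second condition fails, there is one fixed noise-free problem for which $\|\pi f^{\mathbf z}-f_\rho\|_\rho^2\ge1/4$ with probability tending to one along a subsequence.*

**Example 1** For $\Omega(c)=c^q$ with $0<q\le1$, the second condition reads $\liminf m^{q/2}\gamma_m>0$.

**Example 2** For the SCAD penalty, or any bounded regularizer, no sequence satisfies (4).

The parameters in Guo, Fan and Zhou (2016, equation (28)) are $o(m^{-1/2})$. Since $\Omega(\sqrt m)\le\Omega(1)\sqrt m$, they are not universally consistent with any concave regularizer.

### 2.2 Learning rates outside the RKHS

The approximation error is $\mathcal D(\lambda)=\min_{h\in\mathcal H_K}\{\|h-f_\rho\|_\rho^2+\lambda\|h\|_K^2\}$.

**Definition 3** *For $\alpha\ge1$ and $0<s<1$, let $\mathcal P(\alpha,s)$ be the class of problems $(X,K,\rho)$ with*
$$\mathcal D(\lambda)\le\lambda^s\quad(\lambda>0),\qquad\|h\|_\infty\le\|h\|_K^{1/\alpha}\|h\|_\rho^{1-1/\alpha}\quad(h\in\mathcal H_K).\tag5$$

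Conditions of this form were used by Steinwart et al. (2009). The first holds if $f_\rho=L_K^{s/2}g$ with $\|g\|_\rho\le1$, which corresponds to the negative index $r=(s-1)/2$. The second limits the eigenvalues of $L_K$ to $O(i^{-\alpha})$, and for $\alpha=1$ it only says $\kappa\le1$.

**Theorem 4** *Let $0<q\le1$, $\nu=q/(2-q)$, and*
$$\theta_{rate}=\frac{\alpha s}{1+\max\left\{\alpha s,\ \dfrac{1-s}{\alpha(s+\nu)}\right\}}.$$
*The following statements hold for all large $m$.*

*(a) Let $\Omega(c)=c^q$ and $0<\delta<1$. There is a choice of $\gamma$ such that, for every problem in $\mathcal P(\alpha,s)$, with confidence $1-\delta$,*
$$\|f^{\mathbf z}-f_\rho\|_\rho^2\le C_\delta(\log m)^{\alpha+1}m^{-\theta_{rate}}.$$

*(b) Let $\Omega$ be a concave regularizer with $\Omega(c)/c^q$ nonincreasing, which is automatic for $q=1$. There is a problem in $\mathcal P(\alpha,s)$ for which, with probability at least $1/C$,*
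$$\inf_{\gamma>0}\|\pi f^{\mathbf z}-f_\rho\|_\rho^2\ge m^{-\theta_{rate}}/C.$$

*The constants depend only on $\alpha$ and $s$, and $C_\delta$ also on $\delta$.*

The classical exponent is $\alpha s/(1+\alpha s)$. The $\ell^q$-regularizer attains it exactly when $\alpha^2s(s+\nu)\ge1-s$. No concave regularizer has a better exponent than $\ell^1$, even if it varies with $m$ and $\gamma$ is chosen by an oracle. For $\alpha=1$, all concave regularizers miss the classical exponent exactly when $s<\sqrt2-1$.

These are worst-case statements. The problem in (b), including its kernel, depends on $m$ and $\Omega$.

### 2.3 The Gaussian kernel

The growth of $\Omega$ also matters for a standard kernel and design. Up to an affine change of variable, the next setting includes the kernel and design of the first simulation of Guo, Fan and Zhou (2016).

**Theorem 5** *Let $\rho_X$ be uniform on $[-1,1]$, let $K(x,u)=e^{-b(x-u)^2/2}$ with $b>0$ fixed, and let $\gamma_m=m^{-\tau+o(1)}$ with $0<\tau<1$.*

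*(a) If $\Omega(c)\ge c^p$ for some $p>0$ and all large $c$, then $\|f^{\mathbf z}-f_\rho\|_\rho\to0$ in probability for every $f_\rho$.*

*(b) If $f_\rho$ is Hölder continuous of order $\beta>\tau$, the same holds for every concave regularizer.*

*(c) If $\Omega$ is bounded and $0<\beta<\tau$, there are $\varepsilon_0>0$ and a Hölder continuous $f_\rho$ of order $\beta$ such that, for noise-free data,*
$$\limsup_{m\to\infty}\ \mathbb P\big\{\|f^{\mathbf z}-f_\rho\|_\rho\ge\exp(m^{\varepsilon_0})\big\}=1.$$

Part (c) concerns the untruncated output and is a Runge phenomenon. The critical degree $\sqrt m$ is familiar from polynomial approximation (Coppersmith and Rivlin, 1992; Cohen et al., 2013), and Platte and Driscoll (2005) found such instability in Gaussian interpolation. Barthelmé and Usevich (2021) relate kernel eigenvectors to discrete orthogonal polynomials for fixed points and bandwidth tending to infinity. Here the bandwidth is fixed and the points are random. We show that one empirical feature of index slightly above $\sqrt m$ is close on the sample to a deterministic bounded function, although its $L^2_{\rho_X}$ norm is superpolynomially large.

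### 2.4 Connections to the elastic net and other learning algorithms

Spectral algorithms attain the exponent $\alpha s/(1+\alpha s)$ outside the RKHS under suitable embedding conditions (Fischer and Steinwart, 2020; Zhang et al., 2024). Their filters depend on the eigenvalues alone, so those results do not cover (1). Thresholding of principal component coefficients is studied further by Guo, Xiang, Guo and Zhou (2017) and, for well-specified linear models, by Silin and Fan (2022). Wang et al. (2026) apply the $\ell^1$ penalty to leading components of the highly adaptive lasso design. We know of no earlier characterization of consistency for (1), or of its worst-case rates outside the RKHS.

The loss in Theorem 4 is not a necessary cost of sparsity. Guo, Fan and Zhou (2016, Section 2.4) suggested the elastic net (Zou and Hastie, 2005) on empirical features and expected it to be sparse. It is sparse, and it also restores the classical exponent. Put
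$$t_m=64(\log m)/m.$$

**Theorem 6** *Let $\lambda=t_m^{\alpha/(1+\alpha s)}$ and $\gamma=\sqrt{t_m\lambda}$, and use $\Omega(c)=c+(\lambda/\gamma)c^2$ in (1). For all large $m$ and every problem in $\mathcal P(\alpha,s)$, with confidence $1-\delta$, at most $C_\delta m^{1/(1+\alpha s)}$ coefficients are nonzero and*
$$\|f^{\mathbf z}-f_\rho\|_\rho^2\le C_\delta\big((\log m)/m\big)^{\alpha s/(1+\alpha s)}.$$

## 3. Properties of the Threshold Function

A concave regularizer is nondecreasing, subadditive and positive on $(0,\infty)$. Moreover, $\Omega(c)/c$ is nonincreasing, and $\Omega(c)/c^2$ decreases strictly and continuously from $\infty$ to $0$ (Guo, Fan and Zhou, 2016, Proposition 10). As in that paper, $\widetilde\Omega$ denotes the inverse of the last function.

**Definition 7** *The threshold function is*
$$\Gamma(\lambda)=\lambda\,\widetilde\Omega(\lambda/\gamma)^2=\gamma\,\Omega\big(\widetilde\Omega(\lambda/\gamma)\big),\qquad\lambda>0.$$

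It is positive, continuous and nonincreasing in $\lambda$, tends to $0$ as $\lambda\to\infty$, and increases with $\gamma$. The next proposition is a variant of Theorem 13 of the same paper.

**Proposition 8** *Put $u_i=\sqrt{\lambda_i^{\mathbf x}}\,c_i^{\mathbf z}$. Then:*

*(a) $u_i$ lies between $0$ and $Y_i$, and $\gamma\Omega(|c_i^{\mathbf z}|)\le Y_i^2$;*

*(b) $(u_i-Y_i)^2\le\Gamma(\lambda_i^{\mathbf x})$;*

*(c) $c_i^{\mathbf z}=0$ if $Y_i^2<\Gamma(\lambda_i^{\mathbf x})/4$.*

**Proof** Drop the indices, assume $Y\ge0$, and put $S=Y/\sqrt\lambda$ and $\tilde c=\widetilde\Omega(\lambda/\gamma)$. Part (a) follows from monotonicity of $\Omega$ and comparison with $c=0$ in (2).

Comparison with $S$ and subadditivity give $\lambda(S-c)^2\le\gamma\Omega(S-c)$. Hence $S-c\le\tilde c$, which is (b).

For (c), we have $\gamma\Omega(c)\ge\lambda c\tilde c$ if $0<c\le\tilde c$, and $\lambda c^2\ge\lambda c\tilde c$ if $c\ge\tilde c$. So $S<\tilde c/2$ implies $\lambda c^2+\gamma\Omega(c)>2\lambda cS$ for all $c>0$. ■

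Write $f_i=\langle f_\rho,e_i\rangle_{\mathbf x}$, $f^\perp=f_\rho-\sum_if_ie_i$, and $n(\lambda)=\#\{i:\lambda_i^{\mathbf x}>\lambda\}$. Define $\mathcal D_{\mathbf x}$ like $\mathcal D$, with $\|\cdot\|_{\mathbf x}$ replacing $\|\cdot\|_\rho$. Then $\mathbb E\mathcal D_{\mathbf x}(\mu)\le\mathcal D(\mu)$. Minimizing coordinatewise gives $\mathcal D_{\mathbf x}(\mu)=\|f^\perp\|_{\mathbf x}^2+\sum_i\mu f_i^2/(\mu+\lambda_i^{\mathbf x})$, so
$$\|f^\perp\|_{\mathbf x}^2+\sum_{\lambda_i^{\mathbf x}\le\mu}f_i^2+\mu\sum_{\lambda_i^{\mathbf x}>\mu}\frac{f_i^2}{\lambda_i^{\mathbf x}}\le2\mathcal D_{\mathbf x}(\mu).\tag6$$

**Lemma 9** *With probability at least $1-2/m$, the following hold for every $\lambda$ with $\Gamma(\lambda)\ge t_m$.*

*(a) $\|f^{\mathbf z}-f_\rho\|_{\mathbf x}^2\le2n(\lambda)\Gamma(\lambda)+2\mathcal D_{\mathbf x}(\lambda)$.*

*(b) At most $n(\lambda)+32\mathcal D_{\mathbf x}(\lambda)/t_m$ coefficients are nonzero.*

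*(c) If $\mu,R>0$ satisfy $8\mathcal D_{\mathbf x}(\mu)<\gamma\Omega(R)$, then*
$$\|f^{\mathbf z}\|_K^2\le1/\lambda+8\mathcal D_{\mathbf x}(\mu)/\mu+R^2.$$

**Proof** Conditionally on the inputs, Hoeffding's inequality gives $\mathbb P\{|Y_i-f_i|>t\}\le2e^{-mt^2/2}$. So with the stated probability, $(Y_i-f_i)^2\le t_m/16$ for all $i$.

If $\lambda_i^{\mathbf x}>\lambda$, Proposition 8(b) gives $(u_i-f_i)^2\le2\Gamma(\lambda)$. If $\lambda_i^{\mathbf x}\le\lambda$ and $c_i^{\mathbf z}\ne0$, then $Y_i^2\ge t_m/4$. In that case $f_i^2\ge t_m/16$, and $Y_i$ lies between $0$ and $2f_i$. Thus $|u_i-f_i|\le|f_i|$ whenever $\lambda_i^{\mathbf x}\le\lambda$. Parts (a) and (b) follow from (6).

For (c), the indices with $\lambda_i^{\mathbf x}>\lambda$ contribute at most $\sum Y_i^2/\lambda\le1/\lambda$. Those with $\mu<\lambda_i^{\mathbf x}\le\lambda$ contribute at most $\sum4f_i^2/\lambda_i^{\mathbf x}\le8\mathcal D_{\mathbf x}(\mu)/\mu$. For the remaining indices,
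$$\gamma\Omega\Big(\sum|c_i^{\mathbf z}|\Big)\le\sum\gamma\Omega(|c_i^{\mathbf z}|)\le4\sum f_i^2\le8\mathcal D_{\mathbf x}(\mu)<\gamma\Omega(R),$$
so $\sum|c_i^{\mathbf z}|<R$. ■

**Corollary 10** *If $\mathcal H_K$ is dense in $L^2_{\rho_X}$, $\gamma_m\to0$ and $\gamma_m/t_m\to\infty$, then $\|f^{\mathbf z}-f_\rho\|_{\mathbf x}\to0$ in probability.*

**Proof** Fix $\varepsilon>0$ and take $\lambda=\gamma_m\Omega(\varepsilon)/\varepsilon^2\to0$. Then $\Gamma(\lambda)=\lambda\varepsilon^2\ge t_m$ for large $m$. Since $n(\lambda)\le\kappa^2/\lambda$, Lemma 9(a) gives the bound $2\kappa^2\varepsilon^2+2\mathcal D_{\mathbf x}(\lambda)$. Finally, $\mathcal D(\lambda)\to0$ by density. ■

## 4. General Analysis for Error Bounds

The worst-case error is determined by three crossing points of $\Gamma$. Let $\ell(t)=\sup\{\lambda:\Gamma(\lambda)\ge t\}$, with $\sup\emptyset=0$. Let $\lambda_b$ and $\lambda_e$ be the unique solutions of $\Gamma(\lambda_b)=\lambda_b^{s+1/\alpha}$ and $\Gamma(\lambda_e)=\lambda_e^s$. Equivalently,
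$$\gamma\,\Omega\big(\lambda_b^{(s-1+1/\alpha)/2}\big)=\lambda_b^{s+1/\alpha},\qquad\gamma\,\Omega\big(\lambda_e^{(s-1)/2}\big)=\lambda_e^s.\tag7$$
Monotonicity of $\Gamma$ gives $\min\{1,\lambda_e\}\le\lambda_b$. Define the variance, bias and extrapolation terms
$$\mathcal V(t)=t\,\ell(t)^{-1/\alpha},\qquad\mathcal B=\lambda_b^s,\qquad\mathcal E=m^{-\alpha}\lambda_e^{s-1}.$$
For small $\gamma$, equation (7) shows that $\mathcal E$ depends only on the values of $\Omega$ at large arguments.

**Theorem 11** *Let $\Omega$ be any concave regularizer and $\gamma>0$. There are constants $C=C(\alpha,s)$ and $C_\delta=C(\alpha,s,\delta)$ with the following properties.*

*(a) If $m\ge12/\delta$ and $\mathcal V(t_m)+\mathcal B\le1$, then for every problem in $\mathcal P(\alpha,s)$, with confidence $1-\delta$,*
$$\|f^{\mathbf z}-f_\rho\|_\rho^2\le C_\delta\big\{\mathcal V(t_m)+\mathcal B+(\log m)^\alpha\mathcal E\big\}.$$

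*(b) Let $m\ge C$ and $\mathcal V=\mathcal V(1/(16m))$. There is a problem in $\mathcal P(\alpha,s)$ for which, with probability at least $1/C$,*
$$\|\pi f^{\mathbf z}-f_\rho\|_\rho^2\ge\min\{1,\mathcal V+\mathcal B+\mathcal E\}/C.$$
*If moreover $\mathcal B\le1/C$ and $\mathcal V+\mathcal E\ge C\mathcal B$, then on the same event the squared error is at least $\mathcal B/C$ for every value of the regularization parameter.*

Part (a) is proved in Appendix A by combining Lemma 9 with a comparison of the empirical and population norms. Part (b) is proved in Appendix B. Its main step constructs a kernel for which the output at each unsampled point of a large set is a fixed multiple of its value at one heavy atom. Fitting that atom needs only one large coefficient, which a concave regularizer penalizes too little.

**Proof of Theorem 4** By (7), every value of $\lambda_b$ arises from some $\gamma$, so we may choose $\lambda_b<1$ directly. With $\tilde c=\widetilde\Omega(\lambda/\gamma)$,
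$$\lambda^\nu\Gamma(\lambda)=\big(\gamma\Omega(\tilde c)/\tilde c^{\,q}\big)^{2/(2-q)}.$$
This is nondecreasing in $\lambda$ under the assumption of (b), and constant for $\Omega(c)=c^q$. Since $\lambda_e\le\lambda_b$, we get $\lambda_e^{s+\nu}\le\lambda_b^{s+\nu+1/\alpha}$. Therefore
$$\mathcal E/\mathcal B\ge m^{-\alpha}\lambda_b^{-1-\omega},\qquad\omega=\frac{1-s}{\alpha(s+\nu)},\tag8$$
with equality for $\Omega(c)=c^q$.

If $\lambda_b^{s+1/\alpha}\ge t$, then $\ell(t)\ge\lambda_b$ and $\mathcal V(t)\le\mathcal B$. Otherwise $\ell(t)\le\lambda_b$ and $\mathcal V(t)/\mathcal B\ge t\lambda_b^{-s-1/\alpha}$.

Let $\lambda_*=m^{-\theta_{rate}/s}$. For (a), take $\lambda_b=\max\{\lambda_*,t_m^{\alpha/(1+\alpha s)}\}$. Then $\mathcal V(t_m)$ and $\mathcal E$ are at most $\mathcal B\le Cm^{-\theta_{rate}}\log m$, and Theorem 11(a) applies.

For (b), take $\lambda_b=\varepsilon\lambda_*$ with a small constant $\varepsilon$. If $\omega\ge\alpha s$, then $\mathcal E/\mathcal B\ge1/\varepsilon$. Otherwise $\mathcal V/\mathcal B\ge\varepsilon^{-s-1/\alpha}/16$. In both cases the last statement of Theorem 11(b) applies. ■

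**Corollary 12** *For the SCAD penalty and $\alpha=1$, both bounds of Theorem 4 hold with*
$$\theta_{rate}=\min\Big\{\frac s{1+s},\ \frac{2s^2}{2-s+s^2}\Big\}$$
*and constants depending also on $\sup\Omega$. The classical exponent is attained exactly when $s\ge(\sqrt{17}-3)/2$.*

**Proof** For $\lambda_b<1$, equation (7) gives $\gamma=\lambda_b^{1+s/2}$ and $\lambda_e^s\asymp\gamma$. Thus $\mathcal E/\mathcal B\asymp m^{-1}\lambda_b^{-(2-s+s^2)/(2s)}$. Use this in place of (8). ■

## Appendix A. Proofs of Theorems 11(a) and 6

We use Lemma 1 of Oliveira (2010), in its Hilbert space form with deviation $1/2$. For independent copies $v_j$ of a random vector $v$ with $\|v\|\le M$ and $\|\mathbb Ev\otimes v\|\le1$, it states
$$\mathbb P\Big\{\Big\|\frac1m\sum_jv_j\otimes v_j-\mathbb Ev\otimes v\Big\|\ge\frac12\Big\}\le4m^2e^{-m/(80M^2)}.$$
Applied to evaluation functionals, it gives the following.

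**Lemma 13** *Let $W$ be a separable Hilbert space of continuous functions with $\|h\|_\rho\le\|h\|_W$ and $\|h\|_\infty\le M\|h\|_W$. With probability at least $1-4m^2e^{-m/(80M^2)}$, all $h\in W$ satisfy $\|h\|_\rho^2\le\|h\|_{\mathbf x}^2+\frac12\|h\|_W^2$.*

**Proof of Theorem 11(a)** By (5), $\|h\|_\infty^2\le\lambda^{-1/\alpha}(\|h\|_\rho^2+\lambda\|h\|_K^2)$ for every $\lambda>0$. Put $\lambda_0=(4t_m)^\alpha$. Lemma 13 shows that, with probability at least $1-4/m$,
$$\|h\|_\rho^2\le2\|h\|_{\mathbf x}^2+\lambda_0\|h\|_K^2\qquad(h\in\mathcal H_K).\tag9$$
The same sup-norm inequality means $\langle K_x,(L_K+\lambda)^{-1}K_x\rangle_K\le\lambda^{-1/\alpha}$. By concavity of $A\mapsto\operatorname{tr}A(A+\lambda)^{-1}$,
$$\mathbb E\,n(\lambda)\le2\operatorname{tr}L_K(L_K+\lambda)^{-1}\le2\lambda^{-1/\alpha}.$$

Now set $\lambda=\min\{\ell(t_m),\lambda_b\}$ and $\Delta=\mathcal V(t_m)+\mathcal B\le1$. Then
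$$\Gamma(\lambda)\ge t_m,\qquad\lambda^{-1/\alpha}\Gamma(\lambda)\le\Delta,\qquad\lambda^s\le\Delta,\qquad\lambda_0/\lambda\le4^\alpha\Delta.$$
Let $h_\lambda$ attain $\mathcal D(\lambda)$, and define $\mu$ by $\mu^s=\delta\lambda_e^s/49$. By Markov's inequality, with probability at least $1-\delta/2$,
$$n(\lambda)\le\frac{12}\delta\lambda^{-1/\alpha},\qquad\|h_\lambda-f_\rho\|_{\mathbf x}^2+\lambda\|h_\lambda\|_K^2\le\frac6\delta\lambda^s,\qquad\mathcal D_{\mathbf x}(\mu)\le\frac6\delta\mu^s.$$
These bounds, (9) and Lemma 9 hold together with probability at least $1-\delta$.

Lemma 9(a) gives $\|f^{\mathbf z}-f_\rho\|_{\mathbf x}^2\le C_\delta\Delta$. By (7), Lemma 9(c) applies with $R^2=\lambda_e^{s-1}$ and gives $\|f^{\mathbf z}\|_K^2\le1/\lambda+C_\delta\lambda_e^{s-1}$. Apply (9) to $f^{\mathbf z}-h_\lambda$ and use $\|h_\lambda-f_\rho\|_\rho^2\le\Delta$. The resulting bound $C_\delta(\Delta+\lambda_0\lambda_e^{s-1})$ is the claim. ■

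**Proof of Theorem 6** Consider first $\Omega(c)=c$ with the stated $\gamma$. Then $\Gamma(\lambda)=\gamma^2/\lambda=t_m$, so $\lambda=\lambda_b=\ell(t_m)$ and $\Delta=2\lambda^s$. Work on the event of the preceding proof. By Lemma 9(b), at most $C_\delta\lambda^{-1/\alpha}$ coefficients are nonzero.

Solving (2) shows that the elastic net multiplies the $i$-th of these coefficients by $\lambda_i^{\mathbf x}/(\lambda_i^{\mathbf x}+\lambda)$. Its output $f^{en}$ therefore has the same support, and
$$\|f^{en}\|_K^2\le\sum_i\frac{\lambda_i^{\mathbf x}Y_i^2}{(\lambda_i^{\mathbf x}+\lambda)^2}\le\frac1{4\lambda}.$$
The error in the $i$-th empirical coordinate grows by at most $\lambda|f_i|/(\lambda_i^{\mathbf x}+\lambda)$. Hence
$$\|f^{en}-f_\rho\|_{\mathbf x}^2\le2\|f^{\mathbf z}-f_\rho\|_{\mathbf x}^2+2\mathcal D_{\mathbf x}(\lambda)\le C_\delta\lambda^s.$$
Apply (9) to $f^{en}-h_\lambda$. ■

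## Appendix B. Lower Bounds

**Proof of Theorem 11(b)** The space $X$ is finite and consists of three pieces of mass $1/4$. The kernel vanishes between different pieces. Both conditions in (5) follow from
$$K(x,x)\le\rho_X(\{x\})^{\alpha-1}\ \text{ for all }x,\qquad\|f\|_\rho^{2(1-s)}\|f\|_K^{2s}\le\tfrac12,\tag{10}$$
where $f$ runs over the restrictions of $f_\rho$ to the pieces, at most two of which are nonzero. Indeed, $h(x)^2$ is at most both $K(x,x)\|h\|_K^2$ and $\|h\|_\rho^2/\rho_X(\{x\})$. Also, each piece contributes at most $\min\{\|f\|_\rho^2,\lambda\|f\|_K^2\}$ to $\mathcal D(\lambda)$.

A *diagonal piece* has $N$ points of mass $p=1/(4N)$ and a diagonal kernel with $K(x,x)\in[p^{\alpha-1}/2,p^{\alpha-1}]$. A point sampled $n_x\ge1$ times produces the eigenvalue $K(x,x)n_x/m$ and the normalized feature $\sqrt{m/n_x}\,\mathbf 1_x$. There are finitely many input samples of size $m$, so we can choose the numbers $K(x,x)$ to make these eigenvalues simple for all of them. Then (1) splits into separate problems on the three pieces.

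*Piece 1: variance.* Put $t=1/(16m)$ and $\ell=\ell(t)$. Take a diagonal piece with
$$N=\big\lfloor\tfrac14\min\{m,(5\ell)^{-1/\alpha}\}\big\rfloor$$
and labels that are fair signs. Suppose for now that $N\ge1$.

Since $mp\ge1$, the Paley–Zygmund and Markov inequalities give $mp/2\le n_x\le16mp$ with probability at least $1/16$. Given the inputs, the corresponding $Y_i$ has second moment $1/m$ and fourth moment at most $3/m^2$. So $Y_i^2\ge1/(4m)$ with conditional probability at least $3/16$.

When both events occur, the eigenvalue is at least $p^\alpha/4>\ell$. Proposition 8(b) then gives $|u_i|\ge1/(4\sqrt m)$, so $f^{\mathbf z}(x)^2\ge N/(64m)$. With probability at least $3/512$, this happens for a proportion at least $3/512$ of the points. The squared error is then at least $\min\{1,\mathcal V\}/C$, for the given parameter and all smaller ones.

*Piece 2: bias.* Put $\lambda=\min\{1,\lambda_b\}$. Take a diagonal piece with $N=\lceil2\lambda^{-1/\alpha}\rceil$ and constant label $a$, where $a^2=\varepsilon\lambda^s$. Here $\|f\|_K^2\le Ca^2/\lambda$, so (10) holds for a small constant $\varepsilon<1/4$.

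At least half of the points have $n_x\le8mp$. If such a point is sampled, its eigenvalue is at most $8p^\alpha\le\lambda$, and
$$Y_i^2=a^2n_x/m\le\varepsilon\lambda^{s+1/\alpha}<\Gamma(\lambda_b)/4.$$
Hence the output vanishes there. It also vanishes at unsampled points. The squared error is always at least $a^2/8$, for the given parameter and all larger ones.

*Piece 3: extrapolation.* Take a point $o$ of mass $1/4$ together with a set $Z$ of $2m$ points, each of mass $1/(8m)$. The set $Z$ carries the remaining quarter of the total mass and is treated as part of this piece. For $A\ge1$ let
$$g=\mathbf 1_o+A\mathbf 1_Z,\qquad k=\tfrac12(8m)^{1-\alpha},\qquad K(x,x')=k\Big(\mathbf 1_{\{x=x'\in Z\}}+\frac{g(x)g(x')}{16A^2m}\Big).$$
The labels are $f=a\mathbf 1_o=ag-aA\mathbf 1_Z$, so $\|f\|_K^2=18a^2A^2m/k$. Define $a$ and $A$ by
$$a^2=64\lambda_e^s,\qquad\|f\|_K^2=\varepsilon\lambda_e^{s-1},$$
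and suppose for now that $a\le1\le A$. For a small constant $\varepsilon$, condition (10) holds. Also $a^2A^2\asymp\mathcal E$, and $\gamma\Omega(\|f\|_K)\le a^2/64$ by (7).

With probability at least $1-12/m$, the frequency $\hat p$ of $o$ is at least $1/8$. Suppose $d$ distinct points of $Z$ are sampled. The Gram matrix of this piece has rank at most $d+1$, and the first term of the kernel gives it at least $d$ eigenvalues of size at least $k$. So at most one feature on this piece has $0<\lambda_i^{\mathbf x}<k/m$.

Give that feature the coefficient $\langle f,\phi_i^{\mathbf x}\rangle_K$, and give all others the coefficient zero. By (3), the empirical loss of this choice is at most $(m/k)a^2\hat p^2K(o,o)\le\hat pa^2/16$. Its penalty is at most $\hat pa^2/8$. Thus the minimum of the objective on this piece is below $\hat pa^2/4$, which forces $f^{\mathbf z}(o)>a/2$.

For an unsampled $x\in Z$ we have $K(x_j,x)=AK(x_j,o)$ for all $j$. As $f^{\mathbf z}\in\operatorname{span}\{K_{x_j}\}$, it follows that $f^{\mathbf z}(x)>aA/2$. These points have total mass at least $1/8$, and $f_\rho$ vanishes on them. The squared error is at least $\min\{1,\mathcal E\}/C$, for the given parameter and all smaller ones.

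*The excluded cases.* If $N=0$ in Piece 1, then $\ell\ge1/C$ and $\mathcal V\le C/m$. Either $\lambda_b\ge\min\{1,\ell\}$ or $\mathcal B\ge\Gamma(\lambda_b)\ge t$, so $\mathcal V\le C\mathcal B$. In Piece 3, $a>1$ implies $\mathcal B\ge1/64$, while $a\le1$ and $A<1$ imply $\mathcal E\le C\lambda_e^s\le C\mathcal B$.

In each of these cases, replace the piece by one point of the same total mass, with label zero and a diagonal kernel value chosen as above. Piece 2 then supplies the required bound. This proves the first claim.

Under the additional assumptions with a large enough constant, the piece belonging to the larger of $\mathcal V$ and $\mathcal E$ has not been replaced. It handles all smaller parameters, and Piece 2 handles all larger ones. ■

## Appendix C. Proof of Theorem 2

*Sufficiency.* Suppose $\gamma_m\to0$ and $\gamma_m\Omega(\sqrt m)\ge c_0>0$ for large $m$. Put $\lambda=\gamma_m\Omega(1)$. Then $\Gamma(\lambda)=\lambda\ge c_0/\sqrt m$. In particular, Corollary 10 applies.

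Fix $0<\varepsilon<1$. Concavity gives $\gamma_m\Omega(\varepsilon\sqrt m)\ge\varepsilon c_0$, while $\mathcal D_{\mathbf x}(\lambda)\to0$ in probability. Lemma 9(c) with $\mu=\lambda$ and $R=\varepsilon\sqrt m$ shows that $\|f^{\mathbf z}\|_K\le2\varepsilon\sqrt m$ with probability tending to one.

The map $t\mapsto(\pi t-f_\rho(x))^2$ is $4$-Lipschitz. Symmetrization, contraction and the Rademacher bound for RKHS balls (Bartlett and Mendelson, 2002) give
$$\mathbb E\sup_{\|h\|_K\le R}\big|\|\pi h-f_\rho\|_\rho^2-\|\pi h-f_\rho\|_{\mathbf x}^2\big|\le C(1+\kappa R)/\sqrt m.$$
Take $R=2\varepsilon\sqrt m$, let $m\to\infty$, and then let $\varepsilon\to0$.

*Necessity of $\gamma_m\to0$.* Take a one-point space, $K=1$, and a small constant label. By Proposition 8(c), the output is zero along a subsequence on which $\gamma_m$ is bounded below.

*Necessity of the second condition.* Suppose $\liminf\gamma_m\Omega(\sqrt m)=0$. We place infinitely many versions of Piece 3 in one problem.

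Let $X$ be the disjoint union of the Cantor set $\mathcal C=\{-1,1\}^{\mathbb N}$ and a convergent sequence $O=\{o_1,o_2,\dots,o_\infty\}$. We shall choose integers $0=n_0<n_1<\cdots$ and $1=m_0<m_1<\cdots$. Give $o_l$ the mass $p_l=4^{-l}/m_{l-1}$. Spread the remaining mass, which is at least $2/3$, uniformly on $\mathcal C$. The labels are $y=\mathbf 1_O(x)$.

Let $K_l(x,x')=1$ if $x,x'\in\mathcal C$ share their first $n_l$ digits, and $K_l(x,x')=0$ otherwise. We call the corresponding subsets of $\mathcal C$ *cells of level $l$*. Let $r_l$ be digit number $n_{l-1}+1$ on $\mathcal C$, and zero on $O$. Define
$$g_l=\mathbf 1_{o_l}+2r_l,\qquad K(x,x')=\sum_{l\ge1}2^{-l}\Big(K_l(x,x')+\frac{g_l(x)g_l(x')}{64m_l}\Big).$$
This is a Mercer kernel with $\kappa^2\le2$. Its RKHS contains the indicators of all cells and of all $o_l$ with $l<\infty$, so it is dense in $L^2_{\rho_X}$.

The parameters are chosen inductively. The function $h_l=\sum_{i<l}\mathbf 1_{o_i}$ satisfies $\|h_l\|_K\le H_l$, where $H_l$ is its norm for the sum of the first $l-1$ terms of $K$. Choose an integer $N_l\ge1$ with $2H_l^2/N_l\le p_l/128$. Since $\Omega(C\sqrt m)\le C\Omega(\sqrt m)$ for $C\ge1$, we can choose $m_l\ge l/p_l$ with
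$$\gamma_{m_l}(N_l+l)\,\Omega\big(H_l+10\cdot2^{l/2}\sqrt{m_l}\big)\le p_l/16.\tag{11}$$
Finally choose $n_l>n_{l-1}$ with $2^{n_l}\ge lm_l^2$.

Let $m=m_l$. With probability tending to one as $l\to\infty$:

- no $o_i$ with $i>l$ is sampled;
- the frequency $\hat p$ of $o_l$ is at least $p_l/2$;
- the sample points in $\mathcal C$ lie in distinct cells of level $l$.

On this event the labels are the values of $h_l+\mathbf 1_{o_l}$. They are also interpolated by
$$h=h_l+g_l-2\sum_{x_j\in\mathcal C}r_l(x_j)K_l(x_j,\cdot),\qquad\|h\|_K\le H_l+10\cdot2^{l/2}\sqrt m.$$
If $d$ sample points lie in $\mathcal C$, the Gram matrix has rank at most $d+l$ and at least $d$ eigenvalues of size at least $2^{-l}$. Hence
$$I=\{i\le N_l\}\cup\{i:0<\lambda_i^{\mathbf x}<2^{-l}/m\}$$
has at most $N_l+l$ elements.

Use the coefficients $\langle h,\phi_i^{\mathbf x}\rangle_K$ for $i\in I$, and zero otherwise. Apply the two parts of (3) to $h_l$ and $\mathbf 1_{o_l}$. Since $\lambda^{\mathbf x}_{N_l+1}\le2/N_l$, the residual has empirical norm at most
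$$\sqrt{2/N_l}\,H_l+\hat p\sqrt{2^lmK(o_l,o_l)}\le\sqrt{\hat p}/4.$$
By (11), the penalty is at most $\hat p/8$. So the minimum in (1) is below $\hat p/4$, and $f^{\mathbf z}(o_l)>1/2$.

Since $f^{\mathbf z}\in\operatorname{span}\{K_{x_j}\}$, we can write
$$f^{\mathbf z}=\sum_i\big(v_i+f^{\mathbf z}(o_i)g_i\big),\qquad v_i\in\operatorname{span}\{K_i(x_j,\cdot)\}.$$
Let $\sigma$ flip digit number $n_{l-1}+1$. It preserves $v_i$ for $i<l$ and $g_i$ for $i\ne l$. The functions $v_i$ with $i\ge l$ vanish outside the sampled cells of level $l$. Therefore
$$|f^{\mathbf z}(x)-f^{\mathbf z}(\sigma x)|=4f^{\mathbf z}(o_l)>2$$
for all $x\in\mathcal C$ outside a $\sigma$-invariant set of relative measure at most $2m2^{-n_l}$. So $|\pi f^{\mathbf z}|=1$ on a proportion at least $1/2-o(1)$ of $\mathcal C$, where $f_\rho=0$. The squared error is at least $1/3-o(1)$. ■

## Appendix D. Proof of Theorem 5

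Here "with high probability" means with probability tending to one, and constants do not depend on $m$. Put $w(x)=e^{-bx^2/2}$. Since $K(x,u)=w(x)w(u)e^{bxu}$, the RKHS consists of the functions $wF$, with $F=\sum F_ix^i$ and
$$\|wF\|_K^2=\sum_iF_i^2\,i!/b^i<\infty.$$
Let $T_n$ be the Chebyshev polynomials, and set
$$W_n=\{wP:\deg P<n\},\qquad\Lambda_n=2^n\sqrt{n!/b^n}.$$
Note that $\Lambda_{n+1}/\Lambda_n\to\infty$. Let $\Pi_nh\in W_n$ be $w$ times the Chebyshev partial sum of $h/w$ of degree less than $n$.

For polynomials of degree less than $n$, the standard bounds on Legendre polynomials (Szegő, 1975, Chapter VII) give
$$P(x)^2\le\min\{n^2,\ Cn(1-x^2)^{-1/2}\}\,\|P\|_\rho^2.\tag{12}$$
The next lemma bounds empirical eigenvalues by approximation, in the manner of Belkin (2018).

**Lemma 14** *For $n\ge1$:*

*(a) $\|h-\Pi_nh\|_\infty\le C\|h\|_K/\Lambda_n$, and $\lambda^{\mathbf x}_{n+1}\le C\Lambda_n^{-2}$ for every sample;*

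*(b) $\|wP\|_K\le C\Lambda_n\|P\|_\infty$ whenever $\deg P\le n$.*

**Proof** The $n$-th Chebyshev coefficient of $F=h/w$ is $\sum_rF_{n+2r}2^{1-n-2r}\binom{n+2r}r$. We have $|F_i|\le\|h\|_K\sqrt{b^i/i!}$ and $n!(n+2r)!\le4^r((n+r)!)^2$. So this coefficient is at most $2e^{b/2}\|h\|_K/\Lambda_n$ in absolute value. Summing the tail proves the first claim. The second follows by applying it to a unit vector in $\operatorname{span}\{\phi^{\mathbf x}_1,\dots,\phi^{\mathbf x}_{n+1}\}\cap\ker\Pi_n$.

The coefficient of $x^{n-2r}$ in $T_n$ is at most $2^{n-2r}n^r/r!$ in absolute value, and $n!/(n-2r)!\ge(n/e)^{2r}$. Hence $\|wT_n\|_K\le e^{eb/4}\Lambda_n$. The Chebyshev coefficients of $P$ are bounded by $2\|P\|_\infty$, which gives (b). ■

**Proof of Theorem 5(a) and (b)** Let $J=\lfloor\sqrt m/\log m\rfloor$. We first show that $\|f^{\mathbf z}\|_K\le C\Lambda_{J-1}$ with high probability.

In case (a), comparison with zero in (1) gives $\gamma_m\Omega(\sum|c_i^{\mathbf z}|)\le1$. So the norm grows at most polynomially in $m$.

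In case (b), Jackson's theorem gives $v\in W_J$ with $\|v-f_\rho\|_\infty\le CJ^{-\beta}$. By Lemma 14(b), $\|v\|_K\le C\Lambda_{J-1}$. For $\mu=J^{-2\beta}\Lambda_{J-1}^{-2}$ we obtain $\mathcal D_{\mathbf x}(\mu)\le CJ^{-2\beta}=o(\gamma_m)$. Apply Lemma 9(c) with $R=1$ and $\lambda=\gamma_m\Omega(1)$.

Now fix $h\in\mathcal H_K$. By Lemma 14(a), $f^{\mathbf z}-h$ is within $o(1)$ of $W_J$ in the uniform norm. By (12) and Lemma 13, with high probability $\|v\|_\rho^2\le2\|v\|_{\mathbf x}^2$ on $W_J$. Thus
$$\|f^{\mathbf z}-f_\rho\|_\rho\le\|h-f_\rho\|_\rho+\sqrt2\big(\|f^{\mathbf z}-f_\rho\|_{\mathbf x}+\|h-f_\rho\|_{\mathbf x}\big)+o(1).$$
Corollary 10, the law of large numbers and the density of $\mathcal H_K$ finish the proof. ■

For part (c), fix $0<\varepsilon<1/10$ with $\beta(1+2\varepsilon)<\tau$, and put $j=\lceil m^{1/2+\varepsilon}\rceil$. The Gram matrix is almost surely nonsingular, so $e_{j+1}$ is defined for large $m$.

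**Lemma 15** *With high probability, $\|e_{j+1}\|_\rho\ge\exp(m^{\varepsilon/3})$.*

**Proof** Write $e_{j+1}=wF$, $\phi=\phi^{\mathbf x}_{j+1}$ and $\delta=m^{-1-\varepsilon}$. With high probability all sample points lie in $[-1,1-2\delta]$. Let $u\in[1-\delta,1]$.

Define $B_u(wG)=w\,(G-G(u))/(x-u)$. The operator $B_0$ is a backward shift on $\mathcal H_K$ with weights $\sqrt{b/i}$. It is compact, and $\|B_0^i\|\le\sqrt{b^i/i!}$. Since $B_u=\sum_{i\ge1}u^{i-1}B_0^i$, we have $\|B_u\phi\|_K\le C\|B_0\phi\|_K$.

Next, $\|\phi\|_\rho^2\le\lambda^{\mathbf x}_{j+1}+\|L_K-L_K^{\mathbf x}\|\to0$ in probability. A bounded sequence in $\mathcal H_K$ that tends to zero in $L^2_{\rho_X}$ is weakly null. Compactness therefore gives $\|B_0\phi\|_K\to0$ in probability.

Take the empirical inner product of $e_{j+1}$ with the identity
$$\frac{e_{j+1}}{u-x}=F(u)\frac w{u-x}-B_ue_{j+1}.$$
The left side gives at least $1/2$. The last term gives $\langle\phi,B_u\phi\rangle_K$ by (3). So with high probability, for all such $u$,
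$$|F(u)|\,\Big|\Big\langle e_{j+1},\frac w{u-x}\Big\rangle_{\mathbf x}\Big|\ge\frac14.\tag{13}$$

We now show that this inner product is very small. Let $n=\lfloor j/2\rfloor$ and $p(x)=T_n((x+\delta)/(1-\delta))$. Then $|p|\le1$ on the sample, $\|p\|_\infty\le4^n$, and $p(u)\ge\frac12e^{n\sqrt\delta}$. Write
$$\frac1{u-x}=P(x)+\frac{p(x)}{p(u)(u-x)},\qquad P(x)=\frac{p(u)-p(x)}{p(u)(u-x)}.$$
Here $\deg P<n$, and $\|P\|_\infty\le n^24^n$ by Markov's polynomial inequality. By (3) and Lemma 14,
$$|\langle e_{j+1},wP\rangle_{\mathbf x}|\le Cn^24^n\Lambda_n/\Lambda_j\le e^{-j}.$$
The second term contributes at most $2\delta^{-1}e^{-n\sqrt\delta}$. By (13), $|e_{j+1}|\ge\delta e^{n\sqrt\delta}/C$ on $[1-\delta,1]$. The claim follows from $n\sqrt\delta\ge m^{\varepsilon/2}/3$. ■

**Lemma 16** *Let $0<\eta\le1/20$. There are deterministic $g_m\in\mathcal H_K$ with $\|g_m\|_\infty\le C$ and $\|g_m'\|_\infty\le Cj$ such that, with high probability,*
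$$|\langle g_m,e_{j+1}\rangle_{\mathbf x}|\ge\tfrac12,\qquad\sum_{i\ne j+1}\langle g_m,e_i\rangle_{\mathbf x}^2\le5\eta^2.$$

**Proof** The norm comparison used for $W_J$ is not available on $W_j$. We recover it after damping the endpoints, and then use the outer function method of Szegő (1975).

*Step 1: damping.* Put $k=\lceil m^{3\varepsilon}\rceil$ and $d=\lfloor j/(2k)\rfloor$. Define a polynomial of degree at most $j$ by
$$\chi(\cos t)=(1-\psi(t))^k,\qquad\psi(t)=\Big(\frac{\sin dt}{d\sin t}\Big)^2.$$
It satisfies $0\le\chi\le1$ and vanishes to order $k$ at $\pm1$. We have $1-\psi\ge d^2t^2/C$ on $[0,\pi/d]$, and $\psi\le(\pi/(2dt))^2$ on $[\pi/d,\pi/2]$. Hence
$$-\int_0^\pi\log\chi(\cos t)\,dt\le Ck/d\to0.\tag{14}$$

Let $\deg P<j$. Since $\deg(\chi P)<2j$, V. Markov's inequality gives $\|(\chi P)^{(k)}\|_\infty\le(2j)^{2k}\|\chi P\|_\infty/(2k-1)!!$. For $1-|x|\le k^2/(30j^2)$, Taylor's formula at the nearer endpoint and (12) then give
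$$|(\chi P)(x)|\le\frac{(8j^2(1-|x|))^k}{(2k)!}\|\chi P\|_\infty\le2^{-k}\cdot2j\|\chi P\|_\rho\le\|\chi P\|_\rho.$$
For all other $x$, (12) gives $(\chi P)(x)^2\le C(j^2/k)\|\chi P\|_\rho^2$. As $j^2/k=O(m^{1-\varepsilon})$, Lemma 13 applies to $\chi W_j$ with the norm $\|\cdot\|_\rho$. With high probability,
$$\|\chi v\|_\rho\le2\|v\|_{\mathbf x}\qquad(v\in W_j).\tag{15}$$

*Step 2: a lower bound for $\lambda_j^{\mathbf x}$.* Write $x=\cos t$ and $z=e^{\mathrm it}$, and let $\|\cdot\|_2$ refer to normalized arc length on the circle. With $\omega(t)=(\frac\pi2|\sin t|)^{1/2}$ we have $\|f\|_\rho=\|\omega f\|_2$.

Let $D$ and $G$ be the outer functions, positive at $0$, with boundary moduli $w\omega$ and $\chi$ (see Duren, 1970). By (14), $G(0)\to1$. Since $|G|\le1$, we get $\|G-1\|_2^2\le2-2G(0)\to0$. In particular, $|DG|\ge1/C$ on $|z|\le1/2$.

For $P=\sum_{i<j}P_iT_i$, the function $Q(z)=z^{j-1}P((z+z^{-1})/2)$ is a polynomial, and $\|QDG\|_2=\|\chi wP\|_\rho$. Thus $|Q|\le C\|\chi wP\|_\rho$ on $|z|=1/2$. Cauchy's estimate gives $|P_{j-1-i}|\le C2^i\|\chi wP\|_\rho$.

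We also have $2^i\Lambda_{j-1-i}\le\Lambda_{j-1}\sqrt{b^i/i!}$. Lemma 14(b) and (15) therefore give $\|v\|_K\le C\Lambda_{j-1}\|v\|_{\mathbf x}$ on $W_j$. By the min-max principle,
$$\lambda_j^{\mathbf x}\ge\Lambda_{j-1}^{-2}/C.\tag{16}$$

*Step 3: the function $g_m$.* The function $(1-z^2)^2D$ is outer and has real coefficients. By Beurling's theorem there is a real polynomial $A=\sum A_iz^i$, divisible by $(1-z^2)^2$, with $\|AD-1\|_2\le\eta$. It does not depend on $m$. Set
$$g_m=w\operatorname{Re}\big(z^{-j}A(z)\big)=w\sum_iA_iT_{j-i}.$$
Then $\|g_m\|_\infty\le C$ and $\|g_m\|_K\le C\Lambda_j$. The double zeros of $A$ at $\pm1$ give $\|g_m'\|_\infty\le Cj$.

With $U=D/|D|$ we have $\omega g_m=\operatorname{Re}(z^{-j}AD\overline U)$, so
$$\|\omega g_m-\operatorname{Re}(z^jU)\|_2\le\eta.\tag{17}$$
The Riemann–Lebesgue lemma gives $\|\operatorname{Re}(z^jU)\|_2^2\to1/2$. Hence $\|g_m\|_{\mathbf x}^2\ge1/3$ with high probability.

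Let $v=wP\in W_j$, with $Q$ as in Step 2. Then
$$\int\operatorname{Re}\Big(z^jU\frac G{|G|}\Big)P\,|DG|\,\frac{dt}{2\pi}=\operatorname{Re}\int zQDG\,\frac{dt}{2\pi}=0.$$
Since $\|G/|G|-1\|_2\le2\|G-1\|_2\to0$, this identity and (17) give
$$|\langle g_m,\chi v\rangle_\rho|\le(\eta+o(1))\|\chi v\|_\rho.$$

To pass to the sample, expand in an orthonormal basis of $\chi W_j$. This gives
$$\mathbb E\sup_{v\in W_j,\ \|\chi v\|_\rho\le1}\big(\langle g_m,\chi v\rangle_{\mathbf x}-\langle g_m,\chi v\rangle_\rho\big)^2\le Cj/m.$$
Also $\|(1-\chi)g_m\|_{\mathbf x}\to0$ in probability, by (14). Together with (15), these bounds show that with high probability
$$|\langle g_m,v\rangle_{\mathbf x}|\le(2\eta+o(1))\|v\|_{\mathbf x}\qquad(v\in W_j).\tag{18}$$

*Step 4: conclusion.* Let $h\in\operatorname{span}\{e_1,\dots,e_j\}$ with $\|h\|_{\mathbf x}=1$. By (16), $\|h\|_K\le C\Lambda_{j-1}$. So $\|h-\Pi_jh\|_\infty=o(1)$, uniformly in $h$. Now (18) gives
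$$\sum_{i\le j}\langle g_m,e_i\rangle_{\mathbf x}^2\le(2\eta+o(1))^2.$$
The sum over $i\ge j+2$ is at most $\lambda^{\mathbf x}_{j+2}\|g_m\|_K^2\le C\Lambda_j^2/\Lambda_{j+1}^2=o(1)$. The sum over all $i$ is $\|g_m\|_{\mathbf x}^2\ge1/3$. Both claims follow. ■

**Proof of Theorem 5(c)** Put $\Omega_\infty=\sup\Omega$ and $a_m=8\sqrt{\gamma_m\Omega_\infty}$, so that $\Gamma\le a_m^2/64$ everywhere. Fix $\eta\le1/20$ with $2304\,\eta^2\Omega_\infty<\Omega(1)$, and take $g_m$ from Lemma 16. By the choice of $\varepsilon$,
$$\|a_mg_m\|_{C^\beta}\le Ca_mj^\beta\to0.$$
We can therefore choose $m_1<m_2<\cdots$ growing so fast that the series $f_\rho=\sum_la_{m_l}g_{m_l}$ converges in $C^\beta$, satisfies $|f_\rho|\le1$, and has
$$\Big\|\sum_{i<l}a_{m_i}g_{m_i}\Big\|_K\le m_l,\qquad\Big\|\sum_{i>l}a_{m_i}g_{m_i}\Big\|_\infty\le\eta a_{m_l}/2.$$

Let $m=m_l$, and work on the events of Lemmas 15 and 16. Let $h=\sum_{i<l}a_{m_i}g_{m_i}$ and $h_i=\langle h,\phi_i^{\mathbf x}\rangle_K$. By (3) and Lemma 16, $Y_i=\sqrt{\lambda_i^{\mathbf x}}\,h_i+\zeta_i$, where
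$$\sum_{i\ne j+1}\zeta_i^2\le9\eta^2a_m^2,\qquad|\zeta_{j+1}|\ge(1-\eta)a_m/2.$$
Lemma 14(a) gives $m\sqrt{\lambda^{\mathbf x}_{j+1}}=o(a_m)$. Hence $|Y_{j+1}|\ge a_m/4$, and Proposition 8(b) gives $|u_{j+1}|\ge a_m/8$.

It remains to exclude cancellation by the other features. For $i\ne j+1$, Proposition 8(a) gives either $|c_i^{\mathbf z}|\le2|h_i|$ or $\gamma_m\Omega(|c_i^{\mathbf z}|)\le4\zeta_i^2$, according to which summand of $Y_i$ is larger. Summing over indices of the second kind,
$$\gamma_m\Omega\Big(\sum|c_i^{\mathbf z}|\Big)\le36\eta^2a_m^2<\gamma_m\Omega(1).$$
Therefore $\|f^{\mathbf z}-u_{j+1}e_{j+1}\|_K\le2m+1$. Since $\kappa=1$, Lemma 15 gives, for large $l$,
$$\|f^{\mathbf z}-f_\rho\|_\rho\ge\frac{a_m}8\exp(m^{\varepsilon/3})-2m-2\ge\exp(m^{\varepsilon/4}).\qquad■$$
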